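\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}

\newcommand{\KL}{\mathbf{d}_{\mathrm{KL}}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}

\title{Sharp Compute-Optimal Scaling Laws for\\ Dirichlet Process Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scaling law prescribes how to divide a training budget $C$ between parameters and data. For labels drawn from an infinite-width two-layer ReLU network with input dimension $d$ and Dirichlet process weights of scale $K$, Jeon and Van Roy minimized an upper bound on error and obtained a parameter count of $\tilde\Theta(\sqrt C)$. They conjectured that the bound is tight up to logarithmic factors. We disprove the conjecture and find the allocation that minimizes the error itself. For their predictor, the optimal parameter count grows as $(C/\ln^2C)^{1/3}$. Over all algorithms that predict with a bias-free two-layer network, or with a mixture of such networks, it is asymptotic to $d\ln C/\ln(1+4/K)$. The optimal error is asymptotic to $d^2K\ln^3C/(8C\ln(1+4/K))$, where the earlier guarantee was $\tilde O(dK/\sqrt C)$. Both asymptotic formulas come with remainder bounds that are uniform in $d$ and $K$.
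\end{abstract}

\noindent\textbf{Keywords:} Information Theory $\cdot$ Neural Scaling Laws $\cdot$ Dirichlet Process

\section{Introduction}

Training a large model is too expensive to repeat many times, so its size must be chosen in advance. The cost is roughly the number of parameters times the number $T$ of examples, and a fixed budget $C$ therefore forces a choice between the two. \citet{kaplan} and \citet{hoffmann} made this choice by extrapolating from smaller experiments. The latter found that both quantities should grow approximately as $\sqrt C$.

\citet{jvr22,jvr} introduced a model in which the question can be studied rigorously. Labels come from an infinite-width ReLU network with $d$ inputs, whose weights are drawn from a Dirichlet process of scale $K$. The learner performs Bayesian inference on a network made of $n$ neurons sampled from this one. They bounded its error by $\tilde O(dK/T)+3K/n$ and showed that, subject to $dnT\le C$, the bound is smallest when $dn=\tilde\Theta(\sqrt C)$. A version of the result also appears in their monograph \citep{jvrbook}. To pass from the bound to the error itself, \citet{jvr} conjectured that the two agree up to logarithmic factors. We know of no sharper result for this model.

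Later work treats other teachers with neurons of decaying importance. \citet{defilippis} derive information-theoretic scaling laws for hierarchical multi-index targets. \citet{nguyen} study teachers whose width is proportional to a diverging dimension. By a heuristic cavity argument, they find that each learnable neuron contributes order $d/T$ to the Bayes error, and they propose matching the student's width to the number of such neurons. Dirichlet process weights decay geometrically, a fact long used for truncation \citep{ishwaran}, so their picture suggests that a logarithmic width should suffice here. These works do not determine the frontier of the present model. In particular, they do not address the Bayesian learner's ability to average over many narrow networks.

We determine the frontier and show that the conjecture is false. The misspecification error of Jeon and Van Roy's predictor is of order $K^2/n^2$, which turns their square-root law into a cube-root law. A better choice of width-$n$ network reduces the misspecification error to $(1+4/K)^{-n}$ up to polynomial factors, and we prove that no mixture of width-$n$ networks does better. We also show that the Bayes-optimal error is asymptotic to $dK\ln^2T/(8T)$. Together, these results give the compute-optimal width, dataset size and error, each with its leading constant.

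We retain the accounting $C=dnT$, which ignores the cost of exact inference. Our sharp formulas require $C$ to exceed a fixed power of $dK$, and the exponent we obtain is large. They therefore do not contradict the linear trend that \citet{jvr22} observed for gradient descent at moderate budgets. They show that this trend is not the information-theoretic limit of the model.

\section{A Framework for Learning}

\subsection{Probabilistic Framework}

We work in the framework of \citet{jvr}. Entropy $\Ent$, mutual information $\I$ and divergence $\KL$ are measured in nats. We write $|\cdot|$ for the Euclidean norm, $\ln_+=\max\{\ln,0\}$, and $\sigma(y)=1/(1+e^{-y})$. A number in $[0,1]$ is identified with the Bernoulli distribution of that mean. Constants denoted $c,c_0,c_1,\dots$ are positive and universal, as are those implicit in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$. In particular, they do not depend on $d$ or $K$.

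\subsection{Data}

A latent variable $\theta$ determines a function $F$. The inputs $X_0,X_1,\dots$ are iid and independent of $\theta$. Given $\theta$, the pairs $(X_t,Y_{t+1})$ are iid, and the binary label $Y_{t+1}$ has conditional distribution $P_t^*=\sigma(F(X_t))$. The history $H_t$ consists of the first $t$ pairs and the input $X_t$.

\subsection{A Learning Objective}

An algorithm $\pi$ turns $H_t$ into a prediction $P_t$. Its \emph{reducible error} is
\[
\Lc_{T,\pi}=\frac1T\sum_{t=0}^{T-1}\E\left[\KL(P_t^*\|P_t)\right].
\]
The smallest possible value, attained by the posterior predictive distribution, is the \emph{estimation error}
\[
\Lc_T^*=\frac{\I(\theta;H_T)}{T}.
\]

\section{Error of Constrained Predictors}

\subsection{A Constrained Predictor}

A \emph{proxy} is a random function $\tilde F$ that is independent of the data given $\theta$. The associated constrained predictor is
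\[
\tilde P_t=\E\big[\sigma(\tilde F(X_t))\,\big|\,H_t\big],
\]
and $\Lc_T(\tilde F)$ denotes its reducible error.

\subsection{Error of a Constrained Predictor}

\begin{restatable}{theorem}{general}\label{th:general}
Let $\bar P=\E[\sigma(\tilde F(X_0))\mid\theta,X_0]$. For every proxy $\tilde F$ and every $T\ge1$,
\[
\Lc_T^*\ \le\ \Lc_T(\tilde F)\ \le\ \Lc_T^*+\E\left[\KL(P_0^*\|\bar P)\right].
\]
The lower bound holds for every algorithm, and $\Lc_T^*$ is nonincreasing in $T$.
\end{restatable}

The misspecification term of \citet{jvr} is $\E[\KL(P_0^*\|\sigma(\tilde F(X_0)))]$, the error of a single draw of the proxy. The predictor averages over draws, and Theorem~\ref{th:general} keeps this average inside the divergence. For an unbiased proxy, the effect is to replace the second moment of $\tilde F-F$ by its fourth moment (Lemma~\ref{le:fourth}). The same cancellation is familiar from nested Monte Carlo estimation \citep{gordy}.

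\subsection{Scaling Law}

The term $\Lc_T^*$ does not depend on the proxy. A larger model raises it only by leaving less of the budget for data. Locating the optimal allocation thus requires two-sided estimates of two things: the decay of $\Lc_T^*$ in $T$, and the decay of misspecification error in model size.

\section{The Infinite-Width Example}

\subsection{Data Generating Process}

Fix integers $d\ge2$ and $K\ge1$, and let $X_t\sim\mathcal N(0,I_d)$. We write the process of \citet{jvr} in stick-breaking form \citep{sethuraman}. Let $\theta=(V_j,w_j,s_j)_{j\ge1}$ have independent entries, with $V_j\sim\mathrm{Beta}(1,K)$, $w_j$ uniform on $\mathbb S^{d-1}$, and $s_j$ uniform on $\{\pm1\}$. Put
\[
R_m=\prod_{j\le m}(1-V_j),\qquad p_j=V_jR_{j-1},\qquad a_j=\sqrt{K+1}\,p_j,\qquad F(x)=\sum_{j\ge1}s_ja_j\relu(w_j^\top x).
\]
The weights $p_j$ sum to one, and $R_m=\sum_{j>m}p_j$.

\subsection{Constrained Predictors}

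Let $\Fc_n$ be the set of networks $x\mapsto\sum_{i\le n}b_i\relu(u_i^\top x)$, with unrestricted $b_i\in\R$ and $u_i\in\R^d$. A \emph{width-$n$ algorithm} predicts
\[
P_t=\int\sigma(f(X_t))\,\mu_t(df),
\]
where $\mu_t$ is a probability measure on $\Fc_n$ chosen from the first $t$ pairs, possibly with independent randomization. This covers every constrained predictor with a proxy in $\Fc_n$, and every method of training a single network in $\Fc_n$. Let $\Lc^{\rm opt}_{T,n}$ be the infimum of $\Lc_{T,\pi}$ over width-$n$ algorithms.

Our proxy keeps the first $m\ge0$ neurons and samples $\ell\ge1$ of the others. Given $\theta$, draw $J_1,\dots,J_\ell$ independently, with probability $p_j/R_m$ on each $j>m$, and let
\[
\tilde F^{m,\ell}(x)=\sum_{j\le m}s_ja_j\relu(w_j^\top x)+\frac{\sqrt{K+1}\,R_m}{\ell}\sum_{i\le\ell}s_{J_i}\relu(w_{J_i}^\top x).
\]
This network has width $m+\ell$ and conditional mean $F$.

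The proxy $\tilde F_{n,\epsilon}$ of \citet{jvr} is $\tilde F^{0,n}$ with each direction rounded to a nearest point of an $\epsilon$-cover contained in $\mathbb S^{d-1}$. For $\epsilon=0$ there is no rounding. As in their paper, we set $\tilde\Lc_{T,n,\epsilon}=\Lc_T(\tilde F_{n,\epsilon})$ and $\tilde\Lc_{T,n}=\inf_{\epsilon>0}\tilde\Lc_{T,n,\epsilon}$.

\subsection{Error Bounds}

\begin{restatable}{theorem}{estimation}{\bf(estimation error)}\label{th:estimation}
For all $T\ge1$, $\Lc_T^*\lesssim\frac{dK}{T}\ln^2\left(16+\frac T{dK}\right)$. For all $T\ge3$,
\[
\Lc_T^*=\frac{dK}{8T}\Big(\ln^2T+O\big(\ln T\cdot\ln(dK\ln T)\big)\Big).
\]
\end{restatable}

The constant has a simple interpretation. The data reveal about $d(\frac12\ln T-u)$ nats about a neuron of size $e^{-u}$, and there are about $K$ neurons per unit of $u$. Integrating over $0\le u\le\frac12\ln T$ gives $\frac{dK}8\ln^2T$.

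\begin{restatable}{theorem}{upperb}{\bf(error upper bound)}\label{th:upper}
For all $m\ge0$ and $\ell,n,T\ge1$,
\[
\Lc_T(\tilde F^{m,\ell})\le\underbrace{\Lc_T^*}_{\rm estimation\ error}+\underbrace{\frac{72(K+1)^2}{\ell^2}\Big(1+\frac4K\Big)^{-m}}_{\rm misspecification\ error}.
\]
In particular, $\tilde\Lc_{T,n}\le\tilde\Lc_{T,n,0}\le\Lc_T^*+72(K+1)^2/n^2$.
\end{restatable}

This disproves the tightness conjecture. For fixed $d,K$ and $T=n^2$, the error $\tilde\Lc_{T,n}$ is at most of order $n^{-2}\ln^2n$, whereas the earlier bound exceeds $3K/n$. The next two results show that the decay in width is correct both for $\ell=1$ and for $m=0$.

\begin{restatable}{theorem}{widthlb}{\bf(lower bound for all algorithms)}\label{th:width}
For all $n,T\ge1$,
\[
\Lc^{\rm opt}_{T,n}\gtrsim\frac{1}{d^2K^{10}n^{16}}\Big(1+\frac4K\Big)^{-n}.
\]
\end{restatable}

A mixture of width-$n$ networks may involve infinitely many neurons, so counting neurons does not by itself prove this. The proof compares the predictions at $x$ and at a rescaling of $x$. When $F(x)$ is large enough, a mixture can be accurate at both points only if most of its members are accurate there.

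\begin{restatable}{theorem}{sampledlb}{\bf(lower bound for the sampled proxy)}\label{th:sampled}
For all $n,T\ge1$ and $\epsilon\ge0$, $\tilde\Lc_{T,n,\epsilon}\gtrsim d^{-4}K^{-2}n^{-2}$. Moreover, there is a constant $c_1$ such that, for all $n\ge c_1K$ and $T\ge1$,
\[
\tilde\Lc_{T,n,0}\asymp\Lc_T^*+\frac{K^2}{n^2}.
\]
\end{restatable}

\subsection{Resulting Scaling Laws}

In this subsection, $c_2$ is a sufficiently large universal constant. We begin with the predictor of \citet{jvr}.

\begin{restatable}{theorem}{cuberoot}{\bf(compute-optimal size of the sampled proxy)}\label{th:cube}
If $C\ge(dK)^{c_2}$ and $(n^*,T^*)$ minimizes $\tilde\Lc_{T,n,0}$ subject to $dnT\le C$, then
\[
dn^*\asymp\Big(\frac{dKC}{\ln^2C}\Big)^{1/3},\qquad \tilde\Lc_{T^*,n^*,0}\asymp\Big(\frac{d^2K^2\ln^2C}{C}\Big)^{2/3}.
\]
The same holds for $\tilde\Lc_{T,n}$, except that the constants in the two lower bounds may depend on $d$ and $K$.
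\end{restatable}

Our main result optimizes over the algorithm as well.

\begin{restatable}{theorem}{frontier}{\bf(compute-optimal frontier)}\label{th:frontier}
Let $C\ge(dK)^{c_2}$, $\gamma=\ln(1+4/K)$ and $\delta=\ln(dK\ln C)/\ln C$. If $(n^*,T^*)$ minimizes $\Lc^{\rm opt}_{T,n}$ subject to $dnT\le C$, then
\[
n^*=(1+O(\delta))\frac{\ln C}{\gamma},\qquad T^*=(1+O(\delta))\frac{\gamma C}{d\ln C},\qquad \Lc^{\rm opt}_{T^*,n^*}=(1+O(\delta))\frac{d^2K\ln^3C}{8\gamma C}.
\]
The constrained predictor with proxy $\tilde F^{m,1}$, $m=\lceil\gamma^{-1}\ln C\rceil$, attains this error up to a factor $1+O(\delta)$.
\end{restatable}

For comparison, Theorem~\ref{th:estimation} shows that any algorithm with $\sqrt C$ parameters has error $\gtrsim dK\ln^2C/\sqrt C$. Almost all of the improvement over this rate is available without mixtures.

\begin{restatable}{corollary}{single}{\bf(a single network)}\label{cor:single}
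If $C\ge(dK)^{c_2}$, then some algorithm that predicts at each step with one network of width $\lceil K\ln C\rceil$ attains, within budget $C$, an error at most $O(\ln C)$ times the optimum of Theorem~\ref{th:frontier}.
\end{restatable}

All proofs are in Appendix~\ref{apdx}.

\section{Conclusion}

For the Dirichlet process network, the linear relation between model size and dataset size comes from slack in an upper bound. The predictor originally analyzed obeys a cube-root law, and the best predictor needs only logarithmic width. An information-theoretic explanation of the linear relation seen in practice therefore calls for a different model. Weights with heavier tails are a natural candidate, and Theorem~\ref{th:general} applies to them unchanged. Our width lower bound uses positive homogeneity, so it does not cover students with biases. Deeper students, budgets below a large power of $dK$, and efficient algorithms that reach the frontier also remain open.

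\appendix

\section{Proofs of Theoretical Results}\label{apdx}

\general*
\begin{proof}
Let $P_t^B=\E[P_t^*|H_t]$. Every $H_t$-measurable prediction $P_t$ satisfies
\[
\E[\KL(P_t^*\|P_t)]=\I(Y_{t+1};\theta|H_t)+\E[\KL(P_t^B\|P_t)].
\]
By the chain rule, the information terms sum to $\I(\theta;H_T)$. This gives the lower bound, also for randomized algorithms after conditioning on their randomness. Each information term equals $\Ent(Y_{t+1}|H_t)-\Ent(Y_1|\theta,X_0)$, which is nonincreasing in $t$ by stationarity. Hence so is the average $\Lc_T^*$. Finally,
\[
\KL(P_t^B\|\tilde P_t)\overset{(a)}{=}\KL\big(\E[P_t^*|H_t]\,\big\|\,\E[\bar P_t|H_t]\big)\overset{(b)}{\le}\E\big[\KL(P_t^*\|\bar P_t)\,\big|\,H_t\big],
\]
where $\bar P_t=\E[\sigma(\tilde F(X_t))|\theta,X_t]$, $(a)$ uses the independence of the proxy and the data given $\theta$, and $(b)$ uses joint convexity. The expectation of the right side does not depend on $t$.
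\end{proof}

\subsection{Dirichlet Process Results and the Upper Bound}

Below, $X\sim\mathcal N(0,I_d)$ is a fresh input, $\E_X$ integrates over it alone, and $\|g\|_q=(\E_X|g(X)|^q)^{1/q}$. We write $Z$ for a standard normal scalar. Since $(\ln\sigma)''\ge-1/4$,
\begin{equation}\label{eq:klsq}
\KL(\sigma(y)\|\sigma(z))\le(y-z)^2/8 .
\end{equation}
We use the formula of \citet{watterson}; see also \citet{handa}. For measurable $g\ge0$,
\begin{equation}\label{eq:watterson}
\E\sum_{j_1,\dots,j_k\text{ distinct}}g(p_{j_1},\dots,p_{j_k})=\int_{x_i>0,\ \sum x_i<1}g(x)\Big(1-\sum_ix_i\Big)^{K-1}\prod_{i=1}^k\frac{K\,dx_i}{x_i}.
\end{equation}
Independence gives $\E R_m^r=(1+r/K)^{-m}$ for $r>0$. Let $\Q_m$ have density $R_m^4/\E R_m^4$ with respect to $\Pr$, so that $\Q_0=\Pr$. The entries of $\theta$ remain independent under $\Q_m$. The only change is that $V_1,\dots,V_m$ become $\mathrm{Beta}(1,K+4)$.

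\begin{lemma}{\bf(moments)}\label{le:moments}
For all $m\ge0$ and $k\ge1$:
\begin{enumerate}
\item[(i)] $\E\sum_{j>m}a_j^2=(1+2/K)^{-m}\le e^{-m/K}$, $\ \E_{\Q_m}\sum_ja_j^2\le1$, and $\E_{\Q_m}\sum_ja_j^3\le2/\sqrt K$;
\item[(ii)] $\E F(X)^{2k}\le(2k)!$ and $\E e^{|F(X)|/2}\le3$.
\end{enumerate}
\end{lemma}
\begin{proof}
If the $V_j$ are independent $\mathrm{Beta}(1,K_j)$ variables with $K_j\ge K$, then
\[
\E p_j^2=\frac{\E R_{j-1}^2-\E R_j^2}{K_j+1},\qquad \E p_j^3=\frac{2(\E R_{j-1}^3-\E R_j^3)}{(K_j+1)(K_j+2)}.
\]
Telescoping gives (i), with $(1+2/K)^K\ge3$ for the exponential bound.

For (ii), expand $F(X)^{2k}$ and average over the signs. The surviving coefficients are nonnegative. By H\"older's inequality, each product of $2k$ activations has mean at most $\E Z^{2k}=(2k-1)!!$. Hence
\[
\E F(X)^{2k}\le(2k-1)!!\,(K+1)^k\,\E(1-2\beta)^{2k},\qquad \beta=\sum_{j:s_j=-1}p_j .
\]
The defining property of the Dirichlet process gives $\beta\sim\mathrm{Beta}(K/2,K/2)$. Thus $(1-2\beta)^2\sim\mathrm{Beta}(1/2,K/2)$, whose $k$th moment is at most $(2k-1)!!/(K+1)^k$. Finally, $((2k-1)!!)^2\le(2k)!$, and $\E e^{|F(X)|/2}\le2\,\E\cosh(F(X)/2)\le2\sum_{k\ge0}4^{-k}<3$.
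\end{proof}

\begin{lemma}{\bf(fourth moment upper bounds KL)}\label{le:fourth}
If $y\in\R$ and $\E\xi=0$, then $\KL(\sigma(y)\|\E\sigma(y+\xi))\le\E\xi^4$.
\end{lemma}
\begin{proof}
Write $p=\sigma(y)$, $q=\E\sigma(y+\xi)$, $v=\E\xi^2$ and $\varphi(r)=r-1-\ln r$. The divergence equals
\[
p\,\varphi\Big(\frac qp\Big)+(1-p)\,\varphi\Big(\frac{1-q}{1-p}\Big).
\]
Negating $y$ and $\xi$ if necessary, assume $q\ge p$. Jensen's inequality and $(\ln\sigma)''\ge-1/4$ give $0\ge\ln\frac{1-q}{1-p}\ge-v/8$. As $\varphi(e^{-u})\le u^2/2$ for $u\ge0$, the second term is at most $(1-p)v^2/128$.

Next, $|\sigma''|\le\min\{\sigma,1/10\}$ and $\sigma(y+u)\le e^{|u|}p$. The remainder $\sigma(y+\xi)-p-\sigma'(y)\xi$ is therefore at most $ep\xi^2/2$ when $|\xi|\le1$, and at most $\xi^4/20$ otherwise. Thus
\[
\frac qp\le1+\frac{ev}2+\frac{\E\xi^4}{20p}.
\]
The function $\varphi$ increases on $[1,\infty)$, and $\varphi(1+u+u')\le u^2/2+u'$ for $u,u'\ge0$. So the first term is at most $pe^2v^2/8+\E\xi^4/20$. The claim follows from $v^2\le\E\xi^4$ and $e^2/8+1/20<1$.
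\end{proof}

\upperb*
\begin{proof}
We apply Maurey's sampling argument \citep[see][]{barron} to the fourth moment. Let $\xi=\tilde F^{m,\ell}(X)-F(X)$ and $U=s_{J_1}\relu(w_{J_1}^\top X)$. Given $(\theta,X)$, $\xi$ is $\sqrt{K+1}R_m$ times an average of $\ell$ independent copies of $U-\E[U|\theta,X]$. Therefore
\[
\E[\KL(P_0^*\|\bar P)]\overset{(a)}{\le}\E\xi^4\overset{(b)}{\le}\frac{3\cdot16\,(K+1)^2}{\ell^2}\E[R_m^4U^4]\overset{(c)}{=}\frac{72(K+1)^2}{\ell^2}\E R_m^4 .
\]
Here $(a)$ is Lemma~\ref{le:fourth}. Step $(b)$ holds because averaging $\ell$ centered iid variables multiplies the fourth moment by at most $3/\ell^2$, and centering multiplies it by at most $16$. Step $(c)$ uses $\E[U^4|\theta]=3/2$. Theorem~\ref{th:general} now gives the first claim.

Rounding changes the proxy at $x$ by at most $\sqrt{K+1}\,\epsilon|x|$. Since $\ln\sigma$ is $1$-Lipschitz, it changes the logarithm of each predicted probability by at most the same amount. Hence $\tilde\Lc_{T,n,\epsilon}\le\tilde\Lc_{T,n,0}+\epsilon\sqrt{d(K+1)}$, and we let $\epsilon\to0$.
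\end{proof}

\subsection{Estimation Error}

The upper bound follows the quantization approach of \citet{jvr}, but spends fewer nats on smaller neurons.

\begin{lemma}{\bf(information upper bound)}\label{le:infoub}
For all $T\ge1$, with $S=16+T/(dK)$,
\[
\I(\theta;H_T)\le\tfrac{dK}8\ln^2S+O(dK\ln S\ln\ln S).
\]
\end{lemma}
\begin{proof}
Let $\zeta=(KS)^{-1/2}$, $m=\lceil K\ln S\rceil$ and $k_j=\lceil\ln_+(a_j/\zeta)\rceil$. The vector $a_jw_j$ lies in the ball of radius $e^{k_j}\zeta$, which has a $\zeta$-cover of size at most $(3e^{k_j})^d$. Round it to a point $\hat z_j$ of this cover, and let $\hat F(x)=\sum_{j\le m}s_j\relu(\hat z_j^\top x)$. Then
\[
\I(\theta;H_T)\overset{(a)}{\le}\Ent(\hat F)+\tfrac T8\,\E\|F-\hat F\|_2^2\overset{(b)}{\le}\Ent(\hat F)+\tfrac T8\big(m\zeta^2+1/S\big)\le\Ent(\hat F)+dm .
\]
In $(a)$ we bound $\I(\theta;H_T|\hat F)$ by the expected divergence between the laws of the data under $F$ and under $\hat F$, and use \eqref{eq:klsq}. In $(b)$ we use the independence of the signs and Lemma~\ref{le:moments}(i).

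Let $N=\E\sum_j\ln_+(a_j/\zeta)$. By \eqref{eq:watterson}, splitting the integral at $1/K$,
\[
N\le K\int_0^1\ln_+\big(Kx\sqrt{2S}\big)(1-x)^{K-1}\frac{dx}x\le\frac K8\ln^2(2S)+K\big(1+\ln\sqrt{2S}\big).
\]
A nonnegative integer variable with mean $u$ has entropy at most $1+\ln(1+u)$, and $\sum_{j\le m}\E k_j\le m+N$. Encoding the signs, the $k_j$ and the cover points in turn gives, by concavity,
\[
\Ent(\hat F)\le m\ln2+m\big(1+\ln(2+N/m)\big)+d(m\ln3+m+N).
\]
Substituting for $m$ and $N$ proves the lemma.
\end{proof}

For the lower bound, we show that networks with similar predictions have similar neurons. Call a set of vectors \emph{$\Delta$-separated} if the lines they span make pairwise angles of at least $\Delta$. The next lemma uses the standard reduction from Gaussian squared error to tensors \citep[see][]{ge}.

\begin{lemma}{\bf(close networks have close neurons)}\label{le:stable}
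Let $f(x)=\sum_{j\le m}s_j\relu(z_j^\top x)$ and $f'(x)=\sum_{j\le m}s_j'\relu(z_j'^\top x)$, with signs $s_j,s_j'$. Suppose that each of the families $(z_j)$ and $(z_j')$ is $\Delta$-separated, where $\Delta\le\pi/2$, and has norms summing to at most $A$. For even $k\ge2$, set
\[
\eta^2=2\pi k^3\|f-f'\|_2^2+4A^2e^{-k\Delta^2/8}.
\]
Then there is a partial matching between the families in which unmatched vectors have norm at most $\eta$, and matched pairs satisfy $s_j=s_i'$ and $\min_\pm|z_j\pm z_i'|\le\eta$. Moreover, $\|f-f'\|_4\le3m\eta$.
\end{lemma}
\begin{proof}
Write $z_j=a_jw_j$ and $z_i'=a_i'w_i'$ with $a_j=|z_j|$ and $a'_i=|z'_i|$. The $k$th normalized Hermite coefficient of $\relu$ has square $((k-3)!!)^2/(2\pi k!)\ge1/(2\pi k^3)$. Projecting onto Hermite degree $k$ gives
\[
\Big|\sum_js_ja_jw_j^{\otimes k}-\sum_is_i'a_i'w_i'^{\otimes k}\Big|^2\le2\pi k^3\|f-f'\|_2^2 .
\]
Pair $z_j$ with $z_i'$ if their lines make an angle less than $\Delta/2$. By separation, each vector is in at most one pair. Now expand the left side. Cross terms between distinct vectors that are not paired have total magnitude at most $4A^2\cos^k(\Delta/2)\le4A^2e^{-k\Delta^2/8}$. An unpaired vector contributes its squared norm. A pair with opposite signs contributes at least $a_j^2+a_i'^2$, and we leave it unmatched. A pair with equal signs contributes at least
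\[
a_j^2+a_i'^2-2a_ja_i'|w_j^\top w_i'|=\min_\pm|z_j\pm z_i'|^2,
\]
and we match it. These contributions sum to at most $\eta^2$, which proves the first claim.

Since $\relu(u)=(|u|+u)/2$, the even part of $f-f'$ is a sum of at most $2m$ terms, each bounded by $|y^\top x|/2$ for some $|y|\le\eta$. The odd part is linear, with $L^2$ norm at most $\|f-f'\|_2\le\eta$. Thus $\|f-f'\|_4\le3^{1/4}(m+1)\eta\le3m\eta$.
\end{proof}

\begin{lemma}{\bf(information lower bound)}\label{le:infolb}
For all $T\ge3$, with $\Lambda=dK\ln T$,
\[
\I(\theta;H_T)\ge\tfrac{dK}8\ln^2T-O(\Lambda\ln\Lambda).
\]
\end{lemma}
\begin{proof}
We may assume $T\ge\Lambda^c$ for a large constant $c$, since otherwise the claim follows from $\I\ge0$. In particular, $T$ and $\Lambda$ are large.

\emph{Step 1: a typical event.} Let $m=\lceil4K\ln T\rceil\le5K\ln T\le3\Lambda$. Let $G$ be the set of $\theta$ for which
\[
\sqrt{K+1}\,R_m\le1/T,\qquad w_1,\dots,w_m\text{ are $\Lambda^{-3}$-separated},\qquad \E_Xe^{|F(X)|/2}\le\Lambda .
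\]
We have $\sqrt{K+1}\,\E R_m\le\sqrt{K+1}\,2^{-m/K}\le T^{-2}$. The angle between two independent uniform lines has a nondecreasing density on $[0,\pi/2]$, so it is below $\Delta$ with probability at most $2\Delta/\pi$. Markov's inequality, a union bound and Lemma~\ref{le:moments}(ii) give $\Pr(G^c)\le7/\Lambda$.

\emph{Step 2: from predictions to neurons.} Fix $\theta,\theta'\in G$, with networks $F,F'$, and put
\[
D=F-F',\qquad u=\|D\|_2+1/T,\qquad r=\|\sigma(F)-\sigma(F')\|_2 .
\]
Apply Lemma~\ref{le:stable} to the first $m$ neurons of each network, with $A=\sqrt{K+1}$, $\Delta=\Lambda^{-3}$ and an even $k\in[\Lambda^8,2\Lambda^8]$. Each discarded tail has $L^2$ norm at most $1/T$ and $L^4$ norm at most $2/T$. Also $4A^2e^{-\Lambda^2/8}\le T^{-2}$. Therefore
\[
\eta\le\Lambda^{13}u,\qquad\|D\|_4\le3m\eta+4/T\le\Lambda^{15}u .
\]
Let $E$ be the set of inputs at which $\max\{|F|,|F'|\}\le124\ln\Lambda$. Its complement has Gaussian measure at most $2\Lambda^{-61}$, so H\"older's inequality gives $\|D\1_{E^c}\|_2\le u/2$. On $E$, the bound $\sigma'(y)\ge e^{-|y|}/4$ gives $|D|\le4\Lambda^{124}|\sigma(F)-\sigma(F')|$. Hence $u\le8\Lambda^{124}r+2/T$, and so
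\begin{equation}\label{eq:implication}
r\le2\Lambda/\sqrt T\quad\Longrightarrow\quad\eta\le\eta_0:=\Lambda^{140}/\sqrt T .
\end{equation}

\emph{Step 3: a small-ball bound.} Fix $\theta\in G$, and draw $\theta'$ from the prior. Let
\[
\eta_1=2K\eta_0,\qquad U=d\sum_{j\le m}\ln_+(a_j/\eta_1).
\]
Suppose that $\theta'\in G$ and $r\le2\Lambda/\sqrt T$. By \eqref{eq:implication}, each $j\le m$ with $a_j\ge\eta_1$ has its own index $i$ for which $a_i'w_i'$ is within $\eta_0$ of $\pm a_jw_j$.

By \eqref{eq:watterson}, the factorial moment measures of the points $a_i'w_i'$ are dominated by the products of the measure $K\,dz/(d\,\nu_d|z|^d)$ on $\R^d$, where $\nu_d$ is the volume of the unit ball. This measure gives the two balls around $\pm a_jw_j$ a mass of at most $(2K/d)(2\eta_0/a_j)^d\le(\eta_1/a_j)^d$. Bounding the probability by the expected number of suitable index tuples, we get
\begin{equation}\label{eq:smallball}
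\Pr\big(\theta'\in G,\ r\le2\Lambda/\sqrt T\ \big|\ \theta\big)\le e^{-U}.
\end{equation}
For every $\theta$ we have $a_j/\eta_1\le\sqrt T$, so $U\le\frac52\Lambda\ln T\le2\Lambda^2$.

\emph{Step 4: from small balls to information.} We use the following bound of \citet[Theorem~1]{haussler}. Under any prior, the information that $T$ conditionally iid observations carry about $\theta$ is at least $-\E_\theta\ln\E_{\theta'}\alpha(\theta,\theta')^T$. Here $\theta'$ is an independent copy of $\theta$, and $\alpha=\int\sqrt{dP_\theta\,dP_{\theta'}}$ is the Hellinger affinity of one observation.

For Bernoulli laws, the affinity is at most $1-(p-q)^2/2$, so in our model $\alpha\le e^{-r^2/2}$. Therefore
\[
\I(\theta;H_T)\overset{(a)}{\ge}\Pr(G)\,\I(\theta;H_T\mid G)\overset{(b)}{\ge}-\E\Big[\1_G\ln\big(e^{-2\Lambda^2}+2e^{-U}\big)\Big]\overset{(c)}{\ge}\E U-O(\ln T).
\]
Step $(a)$ holds because $\1_G$ is a function of $\theta$. Step $(b)$ applies the cited bound to the prior conditioned on $G$, with \eqref{eq:smallball} and $\Pr(G)\ge1/2$. Step $(c)$ uses the bounds on $U$ and $\Pr(G^c)$.

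It remains to compute $\E U$. The omitted neurons satisfy $\E\sum_{j>m}\ln_+(a_j/\eta_1)\le T^{-2}/\eta_1\le1$. Let $L=\ln\frac1{K\eta_1}=\frac12\ln T-O(\ln\Lambda)$, which is positive. By $a_j\ge p_j$, \eqref{eq:watterson} and $(1-x)^{K-1}\ge1-Kx$,
\[
\frac{\E U}d+1\ge K\int_{\eta_1}^{1/K}\ln\Big(\frac x{\eta_1}\Big)(1-Kx)\frac{dx}x\ge\frac K2L^2-KL\ge\frac K8\ln^2T-O(K\ln T\ln\Lambda).\qedhere
\]
\end{proof}

\estimation*
\begin{proof}
Combine Lemmas~\ref{le:infoub} and~\ref{le:infolb}, noting that $S\le6T$ for $T\ge3$.
\end{proof}

\subsection{Misspecification Error}

Call $f$ \emph{homogeneous} if $f(\lambda x)=\lambda f(x)$ for all $\lambda>0$. For $B\ge4$, define
\[
\Ec_B(F,f)=\E_X\Big[\1\{4\le F(X)\le B\}\min\{1,(f(X)-F(X))^2\}\Big].
\]
The function $G$ in the next proof acts as a dual certificate, as in super-resolution \citep{candes}.

\begin{lemma}{\bf(accurate mixtures have accurate members)}\label{le:mixture}
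Let $F$ be homogeneous, let $\mu$ be a probability measure on homogeneous functions, and let $q(x)=\int\sigma(f(x))\mu(df)$. For some $c_B>0$ depending only on $B$,
\[
\E_X\big[\KL(\sigma(F(X))\|q(X))\big]\ge\frac{c_B}{d^2}\Big(\int\Ec_B(F,f)\,\mu(df)\Big)^2.
\]
\end{lemma}
\begin{proof}
Let $\lambda=1+1/d$ and $r(z)=\lambda\sigma'(\lambda z)/\sigma'(z)$. The function $r$ is even. Since $(\ln\sigma')'(z)=-\tanh(z/2)$, we have $(\ln r)'(z)\le-\tanh(z/2)/d$ for $z\ge0$. Fix $y\in[2,B]$. Then
\[
\ln r(y)=\ln\lambda-\int_y^{\lambda y}\tanh(u/2)\,du\le\frac{1-2\tanh1}d\le-\frac1{2d}.
\]
Define $G(z)=r(y)\sigma(z)-\sigma(\lambda z)$, so that $G'(z)=\sigma'(z)(r(y)-r(z))$. This function increases from $G(-\infty)=0$ on $(-\infty,-y]$, decreases on $[-y,y]$, and increases on $[y,\infty)$. We claim that, for some $c_B'>0$,
\begin{equation}\label{eq:certificate}
G(z)-G(y)\ge\frac{c_B'}d\min\{1,(z-y)^2\}\qquad\text{for all }z\in\R .
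\end{equation}
On $[1,B+1]$, both $\sigma'$ and $-d\cdot r'$ are bounded below by positive constants depending only on $B$. This gives \eqref{eq:certificate} for $|z-y|\le1$, and monotonicity extends it to all $z\ge-y$. For $z<-y$, use $G(z)\ge0$ and $-G(y)\ge(1-r(y))\sigma(y)\gtrsim1/d$.

Let $b(x)=q(x)-\sigma(F(x))$, and suppose $4\le F(x)\le B$. Put $y=F(x/\lambda)$ and $z=f(x/\lambda)$ in \eqref{eq:certificate}, and integrate over $f$. By homogeneity,
\[
\frac{c_B'}{4d}\int\min\{1,(f(x)-F(x))^2\}\,\mu(df)\le r(y)\,b(x/\lambda)-b(x)\le|b(x/\lambda)|+|b(x)| .
\]
The density of $X/\lambda$ is at most $\lambda^d\le e$ times that of $X$. At $x=X$, the right side therefore has mean at most $(1+e)\|b\|_1$. Pinsker's and Jensen's inequalities bound the expected divergence below by $2\|b\|_1^2$.
\end{proof}

We restrict networks to the random ellipse $X(\phi)=X\cos\phi+X'\sin\phi$, where $X'$ is an independent copy of $X$. Each $X(\phi)$ is standard Gaussian. Write
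\[
w_j^\top X(\phi)=\rho_j\sin(\phi-\phi_j),\qquad \rho_j^2=(w_j^\top X)^2+(w_j^\top X')^2,\quad\rho_j\ge0 .
\]
Given $\theta$, $\rho_j^2$ is chi-squared with two degrees of freedom. For $2\pi$-periodic $g$, let $\|g\|_{H^1}^2=\int_0^{2\pi}(g^2+g'^2)$. Then
\[
\sup|g|\lesssim\|g\|_{H^1},\qquad|g(\phi)-g(\phi')|\le|\phi-\phi'|^{1/2}\|g\|_{H^1}.
\]
Let $E_\kappa$ be the event that both singular values of the $d\times2$ matrix $[X,X']/\sqrt d$ lie in $[\kappa,1/\kappa]$. The matrix has rank two almost surely, and its singular values tend to one in probability as $d\to\infty$. Hence $\sup_{d\ge2}\Pr(E_\kappa^c)\to0$ as $\kappa\to0$.

\begin{lemma}{\bf(large outputs along an ellipse)}\label{le:positive}
Let $\Phi(\phi)=F(X(\phi))+F(-X(\phi))$. There is a constant $c_0$ such that $\Q_m(\min_\phi\Phi(\phi)\ge10)\ge c_0$ for all $m\ge0$.
\end{lemma}
\begin{proof}
All probabilities are under $\Q_m$. We have $\Phi=\sum_js_ja_jg_j$, where $g_j(\phi)=|w_j^\top X(\phi)|$.

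\emph{Large $K$.} Fix a universal $\kappa$ for which $E_\kappa$ has probability at least $1/2$. Condition on $(X,X')\in E_\kappa$, the weights and the signs. The $g_j$ are then iid in $H^1$, with $\E\|g_j\|_{H^1}^2\le4\pi/\kappa^2$. Their mean satisfies $\bar g(\phi)\ge\sqrt{2/(\pi d)}\,|X(\phi)|\ge\kappa/2$. If $\sum_ja_j^2\le12$, Chebyshev's inequality in $H^1$ gives a universal $b$ such that
\[
\sup_\phi\Big|\Phi(\phi)-\bar g(\phi)\sum_js_ja_j\Big|\le b
\]
with conditional probability at least $1/2$. It thus suffices to bound below the probability that $\sum_ja_j^2\le12$ and $\sum_js_ja_j\ge M:=2(10+b)/\kappa$.

The mean of $R_K$ is at most $1/2$, so $R_K\le3/4$ with probability at least $1/3$. In that case, Cauchy--Schwarz gives $\sum_{j\le K}a_j^2\ge(1-R_K)^2\ge1/16$. By Lemma~\ref{le:moments}(i) and Markov's inequality, the weights therefore satisfy
\[
\tfrac1{16}\le\sum_ja_j^2\le12,\qquad\sum_ja_j^3\le24/\sqrt K
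\]
with probability at least $1/6$. For such weights, the Berry--Esseen theorem gives $\sum_js_ja_j\ge M$ with probability at least $\Pr(Z\ge4M)-O(K^{-1/2})$. This proves the lemma for $K$ above a universal $K_0$.

\emph{Small $K$.} Let $K\le K_0$. With probability at least $1/2$, $w_1$ and $w_2$ are $\pi/4$-separated. The $2\times2$ matrix $[w_1,w_2]^\top[X,X']$ then has independent centered Gaussian columns, with covariance eigenvalues in $[1/4,2]$. Hence its smallest singular value is at least $33$ on an event of probability at least a universal $c$. On this event, $g_1+g_2\ge33$ everywhere.

Independently, with probability bounded below in terms of $K_0$ and $c$, we have
\[
s_1=s_2=1,\qquad p_1,p_2\ge1/3,\qquad\sqrt{K+1}\,R_2\le c/4 .
\]
To see this, take $V_1\in[1/3,1/2]$ and $V_2$ close to one. Given such weights and signs, $\sum_{j>2}a_j\rho_j$ has mean at most $c/2$, so it exceeds $1$ with probability at most $c/2$. Therefore $\min\Phi\ge11-1$ with conditional probability at least $c/2$.
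\end{proof}

The next proof is a quantitative version of the familiar argument that counts the pieces of a ReLU network along a curve \citep[see][]{telgarsky}.

\widthlb*
\begin{proof}
Let $m=n+1$ and $h=\kappa^5/(Kn^2)$, where $\kappa$ is a small universal constant chosen below. Write $|\cdot|_\pi$ for the distance to $\pi\mathbb Z$.

\emph{Step 1: an event on which $F$ has $n+1$ visible kinks.} Let $A$ be the event that:
\begin{enumerate}
\item[(i)] $V_i\rho_i\ge\kappa/(Kn)$ for all $i\le m$;
\item[(ii)] $|\phi_i-\phi_j|_\pi>3h$ for all $i<j\le m$;
\item[(iii)] $\sum_{j>m}p_j\rho_j\1\{|\phi_j-\phi_i|_\pi\le3h\}\le R_m\kappa/(4Kn)$ for all $i\le m$;
\item[(iv)] $\|F(X(\cdot))\|_{H^1}\le1/\kappa$;
\item[(v)] $\min_\phi\Phi(\phi)\ge10$.
\end{enumerate}
We work under $\Q_m$. The density of $V_i$ is at most $5K$, and $\E\rho_i^{-1}=\sqrt{\pi/2}$, so (i) fails with probability $O(\kappa)$. Independence of the signs and Lemma~\ref{le:moments}(i) bound the mean of $\|F(X(\cdot))\|_{H^1}^2$ by $2\pi$, so (iv) fails with probability $O(\kappa^2)$.

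Now condition on $(X,X')\in E_\kappa$. The projection of $w_j$ onto the span of $X,X'$ has a uniform direction, and an independent length with second moment $2/d$. Since $[X,X']$ has condition number at most $\kappa^{-2}$, the density of $\phi_j$ modulo $\pi$ is $O(\kappa^{-2})$. Also, $\rho_j$ is at most $\sqrt d/\kappa$ times that length. For any arc $J$ of length $6h$ modulo $\pi$, the event $\{\phi_j\in J\}$ thus has probability $O(h/\kappa^2)$, and $\rho_j\1\{\phi_j\in J\}$ has mean $O(h/\kappa^3)$. The pairs $(\rho_j,\phi_j)$ are conditionally independent of each other and of the weights. By Markov's inequality and union bounds, (ii) or (iii) fails with conditional probability $O(Kn^2h/\kappa^4)=O(\kappa)$.

By Lemma~\ref{le:positive}, we can therefore fix $\kappa\le1/2$ so that $\Q_m(A)\ge c_0/2$. By (iv), there is a universal $B\ge4$ with $|F(X(\cdot))|\le B$ on $A$.

\emph{Step 2: every width-$n$ network misses a kink.} Suppose $A$ holds, and let $f\in\Fc_n$. Define
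\[
\mathcal Dg(\phi)=g(\phi+h)+g(\phi-h)-2\cos(h)\,g(\phi).
\]
For $g(\phi)=\relu(\sin(\phi-\phi_0))$, the addition formula gives $\mathcal Dg(\phi)=\sin\big(\max\{0,h-|\phi-\phi_0|_\pi\}\big)$.

The neurons of $f$ have at most $n$ kinks on the ellipse modulo $\pi$. By (ii), some $\phi_i$ with $i\le m$ is farther than $3h/2$ from all of them. By (v), after adding $\pi$ to $\phi_i$ if necessary, $F(X(\phi_i))\ge5$. By (iv), $4\le F(X(\phi))\le B$ whenever $|\phi-\phi_i|\le3h/2$.

Let $g(\phi)=F(X(\phi))-f(X(\phi))$ and $|\phi-\phi_i|\le h/2$. Only neuron $i$ and the neurons counted in (iii) contribute to $\mathcal Dg(\phi)$. Using $p_i\ge V_iR_m$ and $\sin h\le2\sin(h/2)$,
\[
|\mathcal Dg(\phi)|\ge\frac{R_m\kappa}{Kn}\Big(\sin\frac h2-\frac{\sin h}4\Big)\ge4\omega,\qquad\omega:=\frac{R_m\kappa h}{32Kn}\le1 .
\]
So $|g|\ge\omega$ at one of $\phi-h$, $\phi$ and $\phi+h$. It follows that the set of angles with $|g|\ge\omega$ and $4\le F\le B$ has measure at least $h$.

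\emph{Step 3: averaging.} Let $\Pi=\Pr(A|\theta)=\Q_m(A|\theta)$. Average Step~2 over $X,X'$ and a uniform angle. For almost every $\theta$ and every $f\in\Fc_n$,
\[
\Ec_B(F,f)\ge\frac{\Pi h\omega^2}{2\pi}\gtrsim\frac{\Pi R_m^2}{K^5n^8}.
\]
For any width-$n$ algorithm, $X_t$ is independent of $(\theta,\mu_t)$. Hence
\[
\E[\KL(P_t^*\|P_t)]\overset{(a)}{\gtrsim}\frac{\E[\Pi^2R_m^4]}{d^2K^{10}n^{16}}=\frac{\E R_m^4\cdot\E_{\Q_m}\Pi^2}{d^2K^{10}n^{16}}\overset{(b)}{\gtrsim}\frac{(1+4/K)^{-n}}{d^2K^{10}n^{16}},
\]
where $(a)$ is Lemma~\ref{le:mixture}, and $(b)$ uses $\E_{\Q_m}\Pi^2\ge\Q_m(A)^2\ge c_0^2/4$.
\end{proof}

\sampledlb*
\begin{proof}
Fix $t$, and let $e_t=\E[\KL(P_t^*\|\tilde P_t)]$. All networks are evaluated at $X_t$.

\emph{Any $\epsilon$.} Let $(\theta',\tilde F')$ be a fresh draw from the posterior of $(\theta,\tilde F_{n,\epsilon})$ given the first $t$ pairs. Since $\theta'$ has the prior distribution, the total weight $\beta'$ of its negative neurons is $\mathrm{Beta}(K/2,K/2)$. These laws have no atom at zero and concentrate at $1/2$ as $K\to\infty$. Thus $\Pr(\beta'<1/B)\to0$ as $B\to\infty$, uniformly in $K$. Lemma~\ref{le:positive} with $m=0$ gives $\Pr(F\ge5)\ge c_0/2$. For a large universal $B$, the event
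\[
\{4\le F\le B,\ \ |X_t|\le B\sqrt d,\ \ \beta'\ge1/B\}
\]
therefore has probability at least $c_0/4$.

Given $(\theta,\theta',X_t)$ in this event, $\tilde F'-F$ is an average of $n$ iid variables. Each has magnitude $O(\sqrt{dK})$, and each is at most $-4$ with probability at least $1/B$. The average has second moment at least $16/(Bn)$. Since it is also $O(\sqrt{dK})$ in magnitude, $\min\{1,(\tilde F'-F)^2\}$ has conditional mean $\gtrsim1/(dKn)$. Lemma~\ref{le:mixture} and Jensen's inequality give $e_t\gtrsim d^{-2}(dKn)^{-2}$.

\emph{The case $\epsilon=0$.} By Theorems~\ref{th:general} and~\ref{th:upper}, it suffices to show $e_t\gtrsim K^2/n^2$. Let
\[
\tau=\tanh(F/2),\qquad\tilde\tau=\tanh(\tilde F_{n,0}/2),\qquad\check\tau=\E[\tilde\tau|H_t]=2\tilde P_t-1 .
\]
Pinsker's inequality gives $\E(\tau-\check\tau)^2\le2e_t$, and so
\begin{equation}\label{eq:test}
\E[\tau(\tau-\tilde\tau)]=\E[(\tau-\check\tau)(\tau-\tilde\tau)]+\E[\check\tau(\tau-\check\tau)]\le3\sqrt{2e_t}.
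\end{equation}
Let $\psi_j=\relu(w_j^\top X_t)$ and $v=\sum_jp_j\psi_j^2-(\sum_js_jp_j\psi_j)^2$. Given $(\theta,X_t)$, the difference $\xi=\tilde F_{n,0}-F$ has mean zero and variance $(K+1)v/n$. The proof of Theorem~\ref{th:upper} shows $\E\xi^4\lesssim K^2/n^2$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\E[\tau(\tau-\tilde\tau)]=\frac{K+1}{4n}\,\E\big[v\tau^2(1-\tau^2)\big]+O\big((K/n)^{3/2}\big).
\end{equation}
To bound the coefficient below, average over the signs:
\[
\frac{\E[vF^2]}{K+1}=\E\sum_j(p_j^3-p_j^4)\psi_j^4+\E[\psi_1^2\psi_2^2]\cdot\E\sum_{i\ne j}(p_i^2p_j-3p_i^2p_j^2)\overset{(a)}{\ge}\frac{K^2}{4(K+1)(K+2)(K+3)}.
\]
In $(a)$ we drop the first sum, use $\E[\psi_1^2\psi_2^2]=\E(|X_t|^2/2d)^2\ge1/4$, and evaluate the last sum by \eqref{eq:watterson}. Thus $\E[vF^2]\ge1/48$.

Jensen's inequality gives $\E v^4\le\E Z^8$, so Lemma~\ref{le:moments}(ii) gives $\E[v^2F^4]\lesssim1$. By Cauchy--Schwarz, $\E[vF^2\1\{|F|\le B'\}]\ge1/96$ for a universal $B'$. On $\{|F|\le B'\}$ we have $\tau^2(1-\tau^2)\gtrsim F^2$. The right side of \eqref{eq:taylor} is therefore $\gtrsim K/n$ once $n\ge c_1K$, and \eqref{eq:test} completes the proof.
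\end{proof}

\subsection{Optimal Width}

Throughout this subsection, $C\ge(dK)^{c_2}$. Since $dK\ge2$, a large $c_2$ makes $C$ large and $\delta=\ln(dK\ln C)/\ln C$ small. Theorem~\ref{th:estimation} gives
\begin{equation}\label{eq:range}
\Lc_T^*=(1+O(\delta))\frac{dK\ln^2T}{8T}\ge\frac1T\qquad\text{for }\sqrt C\le T\le C .
\end{equation}
As $\Lc_T^*$ is nonincreasing, every feasible allocation with error below $1/(2\sqrt C)$ has $T$ in this range.

\cuberoot*
\begin{proof}
Let
\[
n_0=\Big(\frac{KC}{d^2\ln^2C}\Big)^{1/3},\qquad E_0=\frac{K^2}{n_0^2}=\frac{d^2Kn_0\ln^2C}C=\Big(\frac{d^2K^2\ln^2C}C\Big)^{2/3}\le C^{-3/5}.
\]
Take $n=\lceil n_0\rceil$ and $T=\lfloor C/(dn)\rfloor$. Theorem~\ref{th:upper} and \eqref{eq:range} show that the minimum of either objective is $O(E_0)$. Hence \eqref{eq:range} applies to a minimizer, and
\[
E_0\gtrsim\Lc^*_{T^*}\gtrsim\frac{d^2Kn^*\ln^2C}C=E_0\,\frac{n^*}{n_0}.
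\]
This proves $n^*\lesssim n_0$ for either objective.

The first part of Theorem~\ref{th:sampled} gives $d^{-4}K^{-2}(n^*)^{-2}\lesssim C^{-3/5}$, which forces $n^*\ge c_1K$. The same theorem then bounds the minimum below by a multiple of $(K/n^*)^2=E_0(n_0/n^*)^2$. The multiple is universal for $\tilde\Lc_{T,n,0}$, and depends only on $d,K$ for $\tilde\Lc_{T,n}$. Since the minimum is $O(E_0)$, this gives the lower bound on $n^*$. Since $n^*\lesssim n_0$, it also gives the lower bound on the error.
\end{proof}

\frontier*
\begin{proof}
Let $E_1=d^2K\ln^3C/(8\gamma C)$. Since $1/K\le\gamma\le4/K$, we have $E_1\asymp d^2K^2\ln^3C/C$.

For the upper bound, use the stated proxy with $n=m+1$ and $T=\lfloor C/(dn)\rfloor$. Then $T=(1+O(\delta))\gamma C/(d\ln C)$ and $\ln T=(1+O(\delta))\ln C$. Theorem~\ref{th:upper} and \eqref{eq:range} give
\begin{equation}\label{eq:achieve}
\Lc^{\rm opt}_{T^*,n^*}\le\Lc_T(\tilde F^{m,1})\le\Lc_T^*+\frac{72(K+1)^2}C=(1+O(\delta))E_1 .
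\end{equation}

In particular, the minimum is at most $(dK\ln C)^3/C=C^{3\delta-1}$. By \eqref{eq:range}, $T^*\ge C^{1-3\delta}$, and hence $n^*\le C^{3\delta}$. Theorem~\ref{th:width} now gives
\[
e^{-\gamma n^*}\lesssim d^2K^{10}(n^*)^{16}\,C^{3\delta-1}\le C^{O(\delta)-1},
\]
that is, $n^*\ge(1-O(\delta))\gamma^{-1}\ln C$. Consequently,
\[
\Lc^{\rm opt}_{T^*,n^*}\overset{(a)}{\ge}(1-O(\delta))\frac{dK\ln^2C}{8T^*}\overset{(b)}{\ge}(1-O(\delta))\frac{\gamma n^*}{\ln C}\,E_1\ge(1-O(\delta))E_1,
\]
where $(a)$ uses Theorem~\ref{th:general}, \eqref{eq:range} and $T^*\ge C^{1-3\delta}$, and $(b)$ uses $dn^*T^*\le C$. By \eqref{eq:achieve}, every term of this chain is $(1+O(\delta))E_1$. The three formulas follow.
\end{proof}

\single*
\begin{proof}
Let $n=\lceil K\ln C\rceil$ and $T=\lfloor C/(dn)\rfloor$. At time $t$, draw $\theta'$ from the posterior given the first $t$ pairs. Let $F'$ be its network and $f'$ the sum of its first $n$ neurons, and predict $P_t=\sigma(f'(X_t))$.

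Let $\mathbf h^2(P,P')=\sum_y\big(\sqrt{P(y)}-\sqrt{P'(y)}\big)^2$, which is at most $\KL(P\|P')$. The pairs $(\theta,H_t)$ and $(\theta',H_t)$ have the same law. Apply the triangle inequality for $\mathbf h$ through $P_t^B$ and $\sigma(F'(X_t))$. With \eqref{eq:klsq} and Lemma~\ref{le:moments}(i), this gives
\[
\E\,\mathbf h^2(P_t^*,P_t)\lesssim\I(Y_{t+1};\theta|H_t)+1/C .
\]
Let $W=|F(X_t)-f'(X_t)|$, which bounds the absolute log-likelihood ratio of $P_t^*$ to $P_t$. The elementary inequality $u\ln u-u+1\lesssim(1+\ln_+u)(\sqrt u-1)^2$ gives
\[
\KL(P_t^*\|P_t)\lesssim\min\big\{W,\ (1+W)\,\mathbf h^2(P_t^*,P_t)\big\}.
\]
Since $f'(X_t)$ is a conditional expectation of $F'(X_t)$, Lemma~\ref{le:moments}(ii), Jensen's inequality and Cauchy--Schwarz give $\E e^{W/4}\le3$. Hence $\E[W\1\{W>8\ln C\}]\lesssim1/C$. Splitting according to this event and averaging over $t$ yields
\[
\Lc_{T,\pi}\lesssim\ln C\cdot(\Lc_T^*+1/C)\lesssim\frac{d^2K^2\ln^4C}C\asymp E_1\ln C.\qedhere
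\]
\end{proof}

\end{document}
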